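# Coset codes achieve weighted sum capacity on open sets of non-additive channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coset codes are known to outperform iid codes on certain non-additive channels. We prove that they are exactly optimal on open sets of channels. Consider a $K$-user interference channel whose interference is a finite field sum, and which satisfies explicit regularity, strong interference and non-degeneracy conditions. We show that a single-letter coset code formula gives the weighted sum capacity of *every* sufficiently small perturbation of it. In the fully connected case with $K\ge3$ and equal receiver capacities, independent iid codebooks fall short of the sum capacity by a constant. Under similar conditions, we determine a part of the boundary of the capacity region of every $3$-user broadcast channel close to an additive one. The converses rest on a weak auxiliary observation that makes what a receiver decodes conditionally independent of what it does not.

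## I. Introduction and Preliminaries

Since the work of Körner and Marton [1], codes with algebraic closure have been known to beat iid codes in some networks. Is this an accident of additive models? Padakandla and Pradhan [2], drawing on [3], [4], argued that coset codes belong in the theory of *generic* channels. They exhibited non-additive $3$-user interference channels (ICs) and broadcast channels (BCs) on which coset codes give each user its point-to-point capacity, while iid techniques do not.

In those capacity results, a receiver (Rx) sees the other inputs only through a many-to-one function, such as a sum or a logical OR. Such channels form a null set. The advantage of coset codes over iid codes survives a small perturbation by continuity, but their optimality does not follow in this way. After a typical perturbation, an output depends on each input separately. Decoding a sum no longer removes the interference, and the usual outer bounds exceed the coset code rates.

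In this article we close this gap from the converse side, near a class of additive channels. Section II determines weighted sum capacities on open sets of $K$-user ICs. It also shows, in the fully connected case with equal receiver capacities, that iid codebooks do not achieve the sum capacity. Section III treats the $3$-user BC, where the transmitter can correlate the inputs and precode.

The coding technique is that of [3], [4]. Our contribution is the converses. The closest earlier result is that of Qu, Fan, Chen, Wang and Dong [5] on the local stability of treating interference as noise, a regime in which iid codes suffice. Our proofs borrow the strong interference comparison of Costa and El Gamal [6], the use of a tailored genie or auxiliary receiver [7], [8], Wyner's conditional independence construction [9], and the telescoping identity of Csiszár and Körner [10]. They also exploit the principle that good codes have nearly iid outputs [11].

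The findings matter for two reasons. First, we know of no earlier capacity formula on an open set of discrete ICs for which iid codes are insufficient. Second, the coset code rates contain penalties for shaping the inputs and for decoding a sum over a mismatched channel. On our channels no code of any kind avoids these penalties.

The results are local. We do not estimate the size of the neighborhoods, we do not determine entire capacity regions, and the OR examples of [2] lie outside our hypotheses.

Logarithms are natural unless bits are specified, $h_b$ is the binary entropy in bits, and $[K]=\{1,\dots,K\}$. The field with $q$ elements is $\mathcal F_q$. Boldface denotes a block of length $n$. We write $\mathbb C(W)$ for the capacity region under average error probability, and $\|W-W^0\|$ for the largest difference between corresponding transition probabilities to any Rx.

**Definition 1.** A point-to-point channel is *regular* if its transition probabilities are positive, its rows are linearly independent, and the uniform input achieves its capacity.

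For instance, an additive noise channel is regular if the noise has full support and a nowhere vanishing Fourier transform.

## II. $K$-user interference channels

### A. An example

**Example 1.** Three users have binary inputs. Let $S_j$ be the mod-$2$ sum of the two inputs other than $X_j$. Rx $j$ observes $Y_j=(X_j,S_j)+\Theta_j$, where $\Theta_j\in\mathcal F_2^2$ equals $00,10,01,11$ with probabilities $0.8,\,0.08,\,0.06,\,0.06$.

Now change all the transition probabilities $W_j(y_j|x_1,x_2,x_3)$ by small, unrelated amounts. We will show that the sum capacity of the resulting channel is

$$\max_{p_1p_2p_3}\ \sum_{j}H(X_j)-\frac12\sum_{j<k}\max\{H(X_j,S_j|Y_j),\,H(X_k,S_k|Y_k)\}.\tag{1}$$

### B. The general result

Let all $K$ inputs lie in $\mathcal F_q$. Give Rx $j$ a set of interferers $\mathcal I_j\subseteq[K]\setminus\{j\}$ and put $S_j=\sum_{k\in\mathcal I_j}X_k$. Let $U_j=(X_j,S_j)$ if $\mathcal I_j\neq\emptyset$, and $U_j=X_j$ otherwise. An IC $W^0$ is *additive* if $Y_j$ depends on the inputs only through $U_j$. Write $W_j^0(y_j|u_j)$ for this channel and $C_j$ for its capacity.

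A *link* $b$ of Rx $j$ is a pair $(j,k)$ with $k\in\mathcal I_j$, or the singleton $(j)$ if $\mathcal I_j=\emptyset$. For any IC $W$ on the same alphabets and any product input pmf $p$, let $\mathcal P_W(p)$ be the set of $R\in\mathbb R^K$ such that

$$\sum_{l\in b}R_l\le\Phi_b(p):=\sum_{l\in b}H(X_l)-H(U_j|Y_j)$$

for every $j$ and every link $b$ of Rx $j$.

Fix weights $w_1,\dots,w_K>0$. The following conditions concern $W^0$ only.

- **(A1)** Each $W_j^0$ is regular.
- **(A2)** There is $t_0\in(0,1)$ such that $I(X_k;Y_k|X_{-k})\le t_0\,I(X_k;Y_j|X_{-k})$ for all $j$, all $k\in\mathcal I_j$ and all product inputs. Here $X_{-k}$ collects the inputs other than $X_k$.
- **(A3)** For uniform inputs, $w\cdot R$ has a unique maximizer $R^0$ on $\mathcal P_{W^0}$, and its entries are positive. Moreover, for every $j$ with $\mathcal I_j\ne\emptyset$ and every nonzero linear form $\ell$ on $\mathcal F_q^2$,
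$$H(U_j|Y_j,\ell(U_j))<\log q-\max_{l\in\{j\}\cup\mathcal I_j}R^0_l .$$

**Theorem 1.** *Let $W^0$ and $w$ satisfy (A1)–(A3). There is $\epsilon_0>0$ such that every IC $W$ with $\|W-W^0\|<\epsilon_0$ satisfies*

$$\max_{R\in\mathbb C(W)}w\cdot R=\max_{p}\ \max_{R\in\mathcal P_W(p)}w\cdot R,$$

*where $p$ ranges over product pmfs. This value is achieved with codebooks contained in cosets of nested linear codes.*

The proof is in Appendices A and B. When all $\mathcal I_j$ are empty, the theorem concerns treating interference as noise, the subject of [5], and we claim no novelty for that case.

Call $W^0$ *balanced* if $K\ge3$, $\mathcal I_j=[K]\setminus\{j\}$ and $C_j=C$ for all $j$. Suppose also that each weight is smaller than the sum of the others. Then $w$ is a strictly positive combination of the indicator vectors of all pairs. Hence $R^0=(C/2,\dots,C/2)$ is the unique maximizer.

Could iid codes reach the same rates? Call a random code *unstructured* if, given a time sharing sequence over a fixed finite alphabet:

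- the $K$ codebooks are independent;
- the law of each codebook is invariant under the coordinate permutations that fix the time sharing sequence.

A codebook here is a map from messages to input words, and the decoders are arbitrary. This includes message splitting, superposition and binning with iid codebooks, with any number of layers.

**Theorem 2.** *Let $W^0$ be balanced and satisfy (A1)–(A3) with $w=(1,\dots,1)$. There is $\eta>0$ such that, for every $W$ sufficiently close to $W^0$, unstructured random codes with vanishing mean error probability have sum rate at least $\eta$ below the sum capacity.*

The proof is in Appendix C.

Let us verify the hypotheses for Example 1. The three nonzero linear forms of $\Theta_j$ equal $1$ with probabilities $0.14$, $0.12$ and $0.14$. None of these is $\frac12$, so (A1) holds. Condition (A3) reads $H(\ell(\Theta_j))>H(\Theta_j)/2$. It holds because $h_b(0.12)>0.529$ and $H(\Theta_j)/2<0.519$ bits.

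For (A2), fix all inputs but $X_k$. The direct channel splits into binary symmetric components with (correct, flipped) weights $(0.8,0.08)$ and $(0.06,0.06)$. The second is useless. The cross channel has a component with weights $(0.8,0.06)$. Since

$$(0.8,0.08)=\tfrac{36}{37}(0.8,0.06)+\tfrac{1}{37}(0.8,0.8),$$

convexity of mutual information in the channel gives (A2) with $t_0=36/37$. Solving the linear program in Theorem 1 yields (1).

### C. Why a new converse is needed

For a link $(j,k)$, let $V$ collect the remaining inputs. Then

$$\Phi_{(j,k)}(p)=I(X_j,X_k;Y_j|V)-I(U_j;V|Y_j).$$

Revealing $V$ and arguing as in [6] gives only the first term. For positive $p$, the second term vanishes only if every ratio $W_j(y|u,v)/W_j(y'|u,v)$ is a product of a function of $u$ and a function of $v$. When $K\ge3$, this fails for almost every $W$.

To recover the second term, we introduce an observation $N$ of the channel input and output, given which $V$ and $(U_j,Y_j)$ are independent. Near an additive channel $N$ can be taken very noisy. We then write the $n$-letter rate as a single-letter expression minus a remainder. The remainder measures how far the code is from being aligned, decodable and locally iid. Every error caused by the perturbation turns out to be a small multiple of these remainders, so it is absorbed exactly.

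## III. $3$-user broadcast channel

Following [2], we pool three inputs into one input $X=(X_1,X_2,X_3)\in\mathcal F_q^3$. Put $S=X_2+X_3$, $U_1=(X_1,S)$, $U_2=X_2$ and $U_3=X_3$. In the additive BC $W^0$, Rx $j$ observes $U_j$ through a channel $W^0_j$ of capacity $C_j$.

**Example 2.** Let $q=2$ and $Y_1=(X_1,S)+\Theta_1$, with the noise of Example 1. Rxs $2$ and $3$ observe $X_2$ and $X_3$ through binary symmetric channels (BSCs) with crossover probabilities $0.2$ and $0.11$.

We impose the following conditions on $W^0$.

- **(B1)** Each $W_j^0$ is regular.
- **(B2)** There is $t_0\in(0,1)$ such that $I(X;Y_3|X_2)\le t_0\,I(X;Y_1|X_2)$ for every input pmf.
- **(B3)** $C_2<C_3$, and $I(S;Y_1)<C_3$ for the uniform input.

If user $3$ demands rate $r$, what can the other two users obtain?

**Theorem 3.** *Let $W^0$ satisfy (B1)–(B3). There is $\beta_0\ge1$ with the following property. For each $\beta\ge\beta_0$ and $\eta>0$, there is $\epsilon_0>0$ such that every BC $W$ with $\|W-W^0\|<\epsilon_0$ and every $r\in(0,C_3-\eta]$ satisfy*

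$$\max_{(R_1,R_2,r)\in\mathbb C(W)}(R_1+\beta R_2)=\max_p\big[I(U_1;Y_1)-I(U_1;U_2)+\beta I(U_2;Y_2)\big]-r .$$

*Here $p$ ranges over all pmfs on $\mathcal F_q^3$. The value is achieved with $\mathbf X_2$ and $\mathbf X_3$ in cosets of nested linear codes.*

The bracket is a Marton rate for the first two Rxs alone. Thus user $3$ is served at a one-for-one cost to user $1$, almost up to $C_3$. Near that end of the range, every optimal code is aligned.

**Proposition 1.** *Assume (B1)–(B3). Consider BCs tending to $W^0$, and codes for them with $n\to\infty$, vanishing error probability, and rates tending to $(C_1-C_3,C_2,C_3)$. Then, up to $o(n)$,*

$$I(\mathbf X_2;\mathbf X_3)=0,\qquad H(\mathbf X_2)=nC_2,\qquad H(\mathbf X_2+\mathbf X_3)=H(\mathbf X_3)=nC_3 .$$

Both results are proved in Appendix D. We do not evaluate the $3$-user Marton region here.

In Example 2, (B1) is clear, and (B3) holds because $I(S;Y_1)=1-h_b(0.12)$ bits. For (B2), fix $X_2$ and the law of $S$. By concavity, $I(X;Y_1)$ is smallest when $X_1$ is a function of $S$. For each such function, Rx $1$ sees $S$ through binary symmetric components with weights $(0.8,0.06)$ and $(0.08,0.06)$. Their mean noise entropy is below $0.453$ bits, which is less than $h_b(0.1)$. By Mrs. Gerber's lemma [12], this channel conveys at least as much information as a BSC$(0.1)$ for every input pmf. Hence (B2) holds with $t_0=0.78/0.8$.

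## Appendix A. Estimates for one receiver

Throughout, $c$ and $L$ are small and large positive constants. The symbol $\kappa$ denotes a quantity that tends to $0$ with the perturbation size $\epsilon$, which is taken small enough. These may change from line to line. **None of them depends on $n$ or on the code.**

### 1) Notation and standard facts

Let $X$ be a finite input letter with a positive *reference* pmf $p$. An *observation* is a finite random variable produced from $X$ by a channel. Conditional pmfs such as $p(a|b)$ are computed with input $p$. For another input pmf $\pi$, define

$$\Lambda_\pi(A|B)=\mathbb E_\pi[-\log p(A|B)],\qquad D_\pi(A|B)=\Lambda_\pi(A|B)-H_\pi(A|B).$$

Let $\mathbf X$ have an arbitrary law, and produce observations from it memorylessly. Put

$$\Lambda(A|B)=\sum_{i=1}^n\mathbb E[-\log p(A_i|B_i)],\qquad D(A|B)=\Lambda(A|B)-H(\mathbf A|\mathbf B).$$

Both $D_\pi$ and $D$ are conditional relative entropies, so they are nonnegative and obey the chain rule. Also $D_\pi(A|B)$ is convex in $\pi$, and $H(\mathbf A|\mathbf X)=\Lambda(A|X)$. We write $A^{[s]}$ for $A$ kept with probability $s$ and erased otherwise.

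Let $Q$ be a *side variable*, meaning that it is independent of the observations given $\mathbf X$. For a function $\phi$ on pmfs, let

$$\langle\phi\rangle_{A,B}=\sum_{i=1}^n\mathbb E\,\phi(\pi_i),\qquad \pi_i=\text{law of the $i$th input letter given }(Q,A^{i-1},B_{i+1}^n).$$

Enlarging the conditioning increases this sum for convex $\phi$ and decreases it for concave $\phi$. Telescoping $H(A^i,B_{i+1}^n|Q)$ over $i$ gives

$$H(\mathbf A|Q)-H(\mathbf B|Q)=\langle H_\pi(A)-H_\pi(B)\rangle_{A,B}.\tag{2}$$

Since $\langle\Lambda_\pi\rangle=\Lambda$, the same identity holds for $I(\mathbf X;\cdot\,|Q)$ and, with $Q$ constant, for $D(\cdot)$.

We use three single-letter facts.

**(F1)** Suppose $A$ and $B$ are independent given $X$. Suppose also that, for some channel $P$, $\Pr(a|x)\ge(1-\kappa)P(a|b)$ whenever $\Pr(b|x)>0$. Then $D_\pi(A|B)\le\kappa D_\pi(X|B)$. This follows from joint convexity of relative entropy.

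**(F2)** Let $P$ be a fixed positive channel and $e=1-\max_x\pi(x)$. If the rows of $P$ are distinct, then $I(\pi,P)\ge ce$, by Pinsker's inequality applied to the two likeliest inputs. In any case, $\|P'-P\|\le\epsilon$ implies $|I(\pi,P')-I(\pi,P)|\le\kappa e$. Indeed, the difference vanishes at point masses and has gradient $O(\epsilon)$.

**(F3)** If $P$ has linearly independent rows and $\pi'$ is bounded below, then $D(\pi P\|\pi'P)\ge c\|\pi-\pi'\|_1^2$ and $\|\pi-\pi'\|_1^2\ge cD(\pi\|\pi')$.

### 2) A weak observation

**Lemma 1.** *Let $p(a,b)=p(a)p(b)(1+\delta(a,b))$ on fixed alphabets, with $|\delta|\le\theta$ and $\theta>0$ small. Then $p$ extends to a pmf of $(A,B,N)$ under which $A$ and $B$ are independent given $N$, and $p(\nu|a,b)/p(\nu)=1+O(\sqrt\theta)$.*

*Proof.* Let $\nu=(a_0,s)$ be uniform on $\mathcal A\times\{\pm1\}$. Set

$$p(a|\nu)=p(a)\big[1+s\sqrt\theta\,(1_{\{a=a_0\}}-p(a_0))\big],\qquad p(b|\nu)=p(b)\big[1+s|\mathcal A|\,\delta(a_0,b)/\sqrt\theta\big].$$

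These are pmfs, since $\delta$ has mean zero in each argument. The average of their product over $\nu$ is $p(a)p(b)(1+\delta(a,b))$. Bayes' rule gives the last claim. ∎

### 3) The main estimate

Let $X=(U,V)$ range over a product alphabet, with $p$ within $\epsilon$ of uniform. Fix a regular channel $P$ from $U$ and a number $t\in(0,1)$. Consider four observations.

- $Y$ has transition probabilities within $\epsilon$ of $P(y|u)$.
- $N$ satisfies $|p(\nu|x,y)/p(\nu)-1|\le\kappa$. Under $p$, it makes $(U,Y)$ and $V$ conditionally independent.
- $Z$ is the output of $P$ on input $U$, kept with probability $t$ and erased otherwise.
- $Z'$ is the output, on input $V$, of a fixed channel with linearly independent rows.

Take $(Y,N)$, $Z$ and $Z'$ independent given $X$. Put $F=(Y,N,Z)$. For a side variable $Q$, define

$$e(\pi)=1-\max_u\pi(u),\qquad d(\pi)=D_\pi(V|U),$$

$$E=\langle e\rangle_{Y,(N,Z)},\qquad \Xi=\langle d\rangle_{F,F},\qquad \psi(A)=H(\mathbf A|Q)-\Lambda(A|U).$$

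Note that $e$ is concave and $d$ is convex.

**Lemma 2.** *For every $n$ and every law of $(\mathbf X,Q)$:*

- *(a) $\Gamma:=\psi(Y)-\psi(N,Z)\ge cE-\kappa\Xi$, and $\psi(Y)\ge\psi(Z)-\kappa\Xi$.*
- *(b) $D(Y)\ge D(N)+D(Z|N)-\kappa\Xi$.*
- *(c) $\Xi\le L\,[\,E+D(Z'|N)+I(\mathbf Z';\mathbf Z,Q|\mathbf N)\,]$.*
- *(d) $H(\mathbf U|\mathbf N,\mathbf Z,Q)\le L\sqrt{nE}$.*

*Proof.* Let $u^*$ be a likeliest value of $U$ under $\pi$.

(a) Put $\psi_\pi(A)=H_\pi(A)-\Lambda_\pi(A|U)$ and $I_0=I(\pi_U,P)$. Let $\omega(y)=\sum_u\pi(u)p(y|u)$. Direct expansion gives

$$\psi_\pi(Y)=I(\pi_U,p_{Y|U})-D(\pi_Y\|\omega)+\sum_{u,y}\pi(u)\,[\pi(y|u)-p(y|u)]\log\frac{p(y|u)}{\omega(y)} .$$

The first term is at least $I_0-\kappa e$ by (F2). By convexity and (F1), $D(\pi_Y\|\omega)\le D_\pi(Y|U)\le\kappa d$. In the last sum the square bracket is $O(\epsilon)$. The logarithm is $O(e)$ for $u=u^*$ and $O(1)$ otherwise. Hence

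$$\psi_\pi(Y)\ge I_0-\kappa(e+d).$$

Next, $\psi_\pi(Z)=tI_0$. Since $p(\nu|u,z)=p(\nu|u)$,

$$H_\pi(N|Z)\le\mathbb E_\pi[-\log p(N|u^*)]\le\Lambda_\pi(N|U,Z)+\kappa e .$$

So $\psi_\pi(N,Z)\le tI_0+\kappa e$. By (F2), $(1-t)I_0\ge ce$. Thus both $\psi_\pi(Y)-\psi_\pi(N,Z)$ and $\psi_\pi(Y)-\psi_\pi(Z)$ are at least $ce-\kappa d$. Apply (2) and the convexity of $d$.

(b) Let $f=D(\pi_UP\|p_UP)$. By (F1),

$$D_\pi(N,Z)=D_\pi(Z)+D_\pi(N|Z)\le tf+\kappa D_\pi(X).$$

The functions $D_\pi(Y)$ and $f$ vanish to second order at $\pi=p$. Their Hessians differ by $O(\epsilon)$ on the whole simplex, because the channels are bounded below. With Pinsker's inequality, this gives $D_\pi(Y)\ge f-\kappa D_\pi(X)$.

By (F3), $D_\pi(X)=D_\pi(U)+d\le Lf+d$. Therefore $D_\pi(Y)-D_\pi(N,Z)\ge-\kappa d$. Apply (2) without $Q$, and enlarge the conditioning to obtain $\Xi$.

(c) By (F1),

$$d\le D_\pi(N|U)+D_\pi(V|U,N)\le\kappa d+D_\pi(V|U,N).$$

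Fix $\nu$ and let $e_\nu=\pi(U\ne u^*|\nu)$. The reference $p(v|u,\nu)=p(v|\nu)$ does not depend on $u$ and is bounded below. Also $\|\pi_{V|u^*,\nu}-\pi_{V|\nu}\|_1\le2e_\nu$. Separating $u^*$ from the other values and using (F3),

$$D_\pi(V|U,N=\nu)\le L\big(e_\nu+\|\pi_{V|\nu}-p_{V|\nu}\|_1^2\big)\le L\big(e_\nu+D_\pi(Z'|N=\nu)\big).$$

Averaging over $\nu$ gives $d\le L(e+D_\pi(Z'|N))$. Now $\langle e\rangle_{F,F}\le E$. Since conditioning reduces entropy and entropy is subadditive,

$$\langle D_\pi(Z'|N)\rangle_{F,F}\le\Lambda(Z'|N)-H(\mathbf Z'|\mathbf F,Q)=D(Z'|N)+I(\mathbf Z';\mathbf Z,Q|\mathbf N)+I(\mathbf Z';\mathbf Y|\mathbf N,\mathbf Z,Q).$$

The last term is at most $I(\mathbf X;\mathbf Y|\mathbf N,\mathbf Z,Q)$. To bound this, note that $p(y|x,\nu,z)=p(y|u,\nu)$, which is bounded below. Hence

$$H_\pi(Y|N,Z)\le\mathbb E_\pi[-\log p(Y|u^*,N)]\le\Lambda_\pi(Y|X,N,Z)+Le .$$

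Applying (2) to $F$ and $(N,Z)$ yields

$$I(\mathbf X;\mathbf Y|\mathbf N,\mathbf Z,Q)\le L\langle e\rangle_{F,(N,Z)}\le LE.\tag{3}$$

This proves (c).

(d) Fano's inequality gives $H_\pi(U)\le L\sqrt e$. Thus $H(\mathbf U|\mathbf F,Q)\le\langle H_\pi(U)\rangle_{F,F}\le L\sqrt{nE}$. Add (3) and use $E\le n$. ∎

## Appendix B. Proof of Theorem 1

### 1) An inequality for each link

Let $\mathbf X_1,\dots,\mathbf X_K$ be independent. Let the reference $p$ be a product pmf, and let $\epsilon$ bound both $\|W-W^0\|$ and the distance of $p$ from uniform. Put $t=(1+t_0)/2$. For a small constant $\lambda$ fixed below, define

$$\Delta_l=D\big(X_l^{[2\lambda]}\big),\qquad \Delta=\sum_l\Delta_l=D\big(X^{[2\lambda]}\big).$$

Fix a link $b$ of Rx $j$. Apply Lemma 2 with

$$U=U_j,\quad V=(X_l)_{l\notin b},\quad Y=Y_j,\quad P=W^0_j,\quad Q=\mathbf X_j,\quad Z'=V^{[\lambda]} .$$

The map $X\mapsto(U,V)$ is a bijection. Obtain $N$ from Lemma 1, applied to $V$ and $(U,Y)$. Put $J=I(\mathbf V;\mathbf Z,Q|\mathbf N)$. We claim that

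$$\sum_{l\in b}I(\mathbf X_l;\mathbf Y_l)\le\Lambda(U|V)-\Lambda(U|Y)-c(E+J)-\frac12\sum_{l\in b}\Delta_l+\kappa\Delta .\tag{4}$$

*An exact identity.* Under $p$, $U$ and $V$ are independent given $N$. Bayes' rule therefore gives

$$\Lambda(N|X)+\Lambda(N)-\Lambda(N|U)-\Lambda(N|V)=\Lambda(U)+\Lambda(V)-\Lambda(X).\tag{5}$$

Since $\mathbf V$ and $Q$ are independent,

$$H(\mathbf N,\mathbf Z|Q)=\Lambda(N,Z|X)+I(\mathbf X;\mathbf N,\mathbf Z|\mathbf V,Q)+I(\mathbf V;\mathbf N)+J .$$

Here $I(\mathbf V;\mathbf N)=\Lambda(N)-\Lambda(N|V)+D(N|V)-D(N)$. Also $I(\mathbf X_j;\mathbf Y)=\Lambda(Y)-D(Y)-H(\mathbf Y|Q)$. Combining these with (5) and the definition of $\Gamma$ gives

$$I(\mathbf X_j;\mathbf Y)+I(\mathbf X;\mathbf N,\mathbf Z|\mathbf V,Q)=\Lambda(U|V)-\Lambda(U|Y)-\Sigma,\tag{6}$$

where $\Sigma=\Gamma+J+D(N|V)+D(Y)-D(N)$.

*The left side of (6).* Let $b=(j,k)$. If $\pi$ fixes $x_{-k}$, then (A2) and (F2) give $I_\pi(X;Y_k)\le I_\pi(X;Z)$. The margin $t-t_0$ absorbs the perturbation. Apply (2) with side variable $\mathbf X_{-k}$ to get

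$$I(\mathbf X_k;\mathbf Y_k)\le I(\mathbf X_k;\mathbf Y_k|\mathbf X_{-k})\le I(\mathbf X_k;\mathbf Z|\mathbf X_{-k}).\tag{7}$$

So the left side of (6) is at least that of (4). For $b=(j)$ this is immediate.

*The remainder $\Sigma$.* By Lemma 2(a) and (b),

$$\Sigma\ge cE+\big[J+D(N|V)+D(Z|N)\big]-\kappa\Xi .\tag{8}$$

Since $p(z|\nu,v)=p(z|\nu)$, we have $D(Z|N,V)\le D(Z|N)+J$. So the bracket in (8) is at least $D(N,Z|V)\ge D(Z|V)$.

By (F3), we can fix $\lambda>0$, depending only on $W^0$, such that $D_\pi(Z|V)\ge2\lambda D_\pi(U|V)$ for all $\pi$ and all links. Apply (2) to $(V,Z)$ and $(V,U^{[2\lambda]})$. By independence of the inputs,

$$D(Z|V)\ge D\big(U^{[2\lambda]}\big|V\big)=\sum_{l\in b}\Delta_l .$$

The bracket is also at least $J$. Hence it is at least $\frac12J+\frac12\sum_{l\in b}\Delta_l$.

Finally, (F1) gives $D_\pi(Z',N)\le(\lambda+\kappa)D_\pi(X)\le D_\pi(X^{[2\lambda]})$. By (2), $D(Z'|N)\le\Delta$. Lemma 2(c) now gives $\Xi\le L(E+J+\Delta)$. Substituting in (8) proves (4).

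### 2) Choice of the reference

By linear programming duality, the maximum of $w\cdot R$ over $\mathcal P_W(p)$ equals $\min_\mu\sum_b\mu_b\Phi_b(p)$. The minimum is over $\mu\ge0$ with $\sum_{b\ni l}\mu_b=w_l$ for all $l$. This set is compact, and it is nonempty by (A3). So the value is continuous in $(W,p)$. Let $(p^*,R^*)$ attain the maximum in Theorem 1.

For $W^0$ we have

$$\Phi_b(p)=H(U|V)-H(U|Y)\le I(U;Y)\le C_j .$$

Linearly independent rows make the capacity achieving input unique. So equality holds exactly when the inputs in $b$ are uniform. Take a dual optimum at the uniform pmf. Every user lies in a link of positive weight, so the uniform pmf is the unique maximizer for $W^0$.

Consequently $p^*$ tends to the uniform pmf as $W\to W^0$. By uniqueness in (A3), also $R^*\to R^0$.

Thus $p^*$ is interior. Decreasing all rates makes every constraint strict, so the Karush–Kuhn–Tucker conditions apply. They give $\mu\ge0$ with

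$$\sum_{b\ni l}\mu_b=w_l,\qquad\sum_b\mu_b\Phi_b(p^*)=w\cdot R^*,\qquad\sum_b\mu_b\nabla\Phi_b(p^*)=0.\tag{9}$$

Gradients are taken along the product of simplices.

### 3) Converse

Take $p=p^*$. For a product pmf $\pi$, let $\phi_b(\pi)=\Lambda_\pi(U|V)-\Lambda_\pi(U|Y)$. Then

$$\phi_b(\pi)-\Phi_b(\pi)=D_\pi(U|V)-D_\pi(U|Y),$$

so $\phi_b$ and $\Phi_b$ agree to first order at $p$.

The term $\Lambda_\pi(U|V)$ is a sum of linear functions of single marginals $\pi_l$. The other term is the mean under $\pi$ of $x\mapsto\mathbb E[\log p(U|Y)\mid X=x]$. Since the uniform input achieves the capacity of $W_j^0$, this function is within $\kappa$ of the constant $C_j-\log|\mathcal U|$. Expanding multilinearly gives

$$\phi_b(\pi)\le\Phi_b(p)+\nabla\Phi_b(p)\cdot(\pi_l-p_l)_l+\kappa\sum_l\|\pi_l-p_l\|_1^2 .$$

Apply this to the law $\pi^{(i)}$ of the $i$th input letter. Superadditivity of relative entropy and Pinsker's inequality give $\lambda\sum_i\|\pi^{(i)}_l-p_l\|_1^2\le\Delta_l$. Multiply (4) by $\mu_b$, sum over links, and use (9):

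$$\sum_lw_lI(\mathbf X_l;\mathbf Y_l)\le n\,w\cdot R^*-\sum_l\Big(\frac{w_l}2-\kappa\Big)\Delta_l\le n\,w\cdot R^* .$$

Fano's inequality completes the converse.

### 4) Achievability

This is the technique of [3], with error events sorted by rank as in [13]. Draw the $\mathbf X_l$ independently and iid from $p_l^*$. Put $\rho_l=H(X_l)-R_l^*+\gamma$ for a small $\gamma>0$. Let $G$ be a uniformly random matrix over $\mathcal F_q$. Let $\sigma_l$ consist of the first $\lceil n\rho_l/\log q\rceil$ entries of $G\mathbf X_l$.

Suppose Rx $j$ knows $(G,\sigma)$ and $\mathcal I_j\neq\emptyset$. It then has a syndrome of $\mathbf X_j$ of rate $\rho_j$, and a syndrome of $\mathbf S_j$ of rate $\rho_j'=\min_{k\in\mathcal I_j}\rho_k$. It looks for a word $\mathbf U_j$ with these syndromes that is jointly typical with $\mathbf Y_j$. A wrong candidate differs from the truth by a pair of vectors. Up to arbitrarily small changes in the exponents, there are two cases.

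- *The two vectors are linearly independent.* There are at most $\exp(nH(U_j|Y_j))$ such candidates. Each survives with probability at most $\exp(-n(\rho_j+\rho'_j))$. The link constraints give $\rho_j+\rho_j'>H(U_j|Y_j)$.
- *A nonzero form $\ell$ annihilates the pair.* There are at most $\exp(nH(U_j|Y_j,\ell(U_j)))$ such candidates. Each survives with probability at most $\exp(-n\min\{\rho_j,\rho_j'\})$. This suffices by (A3) and continuity.

If $\mathcal I_j=\emptyset$, only $\rho_j>H(X_j|Y_j)$ is needed, and it holds. In all cases the error probability vanishes, so

$$I(\mathbf X_j;\mathbf Y_j|G,\sigma)\ge n(H(X_j)-\rho_j)-o(n)=n(R_j^*-\gamma)-o(n).$$

Given $(G,\sigma)$, the inputs are independent and lie in cosets of nested linear codes. Use $(G,\sigma)$ as a time sharing variable on the $n$-letter channel. Single-user coding over these blocks achieves the displayed rates, and the codewords lie in products of the cosets. ∎

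## Appendix C. Proof of Theorem 2

Suppose the theorem is false. Then there are channels tending to $W^0$ and unstructured codes with $n\to\infty$, vanishing mean error probability, and sum rate tending to $KC/2$. Taking $n$ large, we may assume that the time sharing sequence splits $[n]$ into $o(n)$ classes. All information quantities below are averaged over the code.

Use (4) with the uniform reference. Then $\Lambda(U|V)-\Lambda(U|Y)\le n(C+\kappa)$ and $\Delta\le Ln$. Summing over all links shows that every $E$, $J$ and $\Delta_l$ is $o(n)$. Since $I(\mathbf X;\mathbf N)\le\kappa n$, Lemma 2(d) gives

$$I(\mathbf V;\mathbf U)\le\kappa n+J+H(\mathbf U|\mathbf N,\mathbf Z,Q)=o(n).$$

Write $\mathbf A=\mathbf X_2$ and $\mathbf B=\mathbf X_3$. For the link $(1,2)$,

$$H(\mathbf A+\mathbf B)-H(\mathbf A)\le H(\mathbf S_1)-H(\mathbf A)=I(\mathbf V;\mathbf S_1).$$

Together with the link $(1,3)$, this gives

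$$H(\mathbf A+\mathbf B)=H(\mathbf A)+o(n)=H(\mathbf B)+o(n).\tag{10}$$

Given the other inputs, $Z$ is a degraded version of $A^{[t]}$. So (7) and Fano's inequality give $H(\mathbf A|\mathbf A^{[t]})=o(n)$.

Let $\Omega$ contain each coordinate independently with probability $s=\min\{1-t,2\lambda\}$. From now on we also condition on $\Omega$ and average over it. Pair up its elements within each time sharing class, leaving at most one per class unpaired. Let $\iota$ be the permutation that swaps each pair. Put $\mathbf T=\mathbf B-\iota\mathbf B$, and let $\mathbf A'$ be an independent copy of $\mathbf A$ given the code.

Permuting the third codebook by $\iota$ does not change the law of the code. Hence (10) gives $I(\mathbf B;\mathbf A'+\iota\mathbf B)=o(n)$. The words $\mathbf A+\mathbf B$ and $\mathbf A'+\iota\mathbf B$ are independent given $\mathbf B$, so

$$I(\mathbf T;\mathbf A-\mathbf A'+\mathbf T)\le I(\mathbf B;\mathbf A+\mathbf B)+I(\mathbf B;\mathbf A'+\iota\mathbf B)=o(n).$$

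For independent variables, the entropic Ruzsa triangle inequality [14] states that

$$H(\mathbf A-\mathbf A')+H(\mathbf B)\le H(\mathbf A+\mathbf B)+H(\mathbf A'+\mathbf B).$$

With (10), the last two displays yield

$$H(\mathbf A+\mathbf T)\le H(\mathbf A-\mathbf A'+\mathbf T)\le H(\mathbf A)+o(n).$$

On the other hand, $\mathbf T$ vanishes outside $\Omega$, and $1-s\ge t$. Therefore

$$H(\mathbf A+\mathbf T)\ge H(\mathbf A_{\Omega^c})+H(\mathbf T)\ge H(\mathbf A)+H(\mathbf T)-o(n).$$

So $H(\mathbf T)=o(n)$. Now $\mathbf B_\Omega$ is determined by $\mathbf T$, one entry of each pair, and the unpaired entries. Hence $H(\mathbf B_\Omega)\le\frac12sn\log q+o(n)$. But $s\le2\lambda$ gives $H(\mathbf B_\Omega)\ge sn\log q-\Delta_3$. This contradicts $\Delta_3=o(n)$. ∎

## Appendix D. Proofs for the broadcast channel

Let $\Phi(p)$ be the bracket in Theorem 3. For $W^0$, its maximum $C_1+\beta C_2$ is attained only when $U_1$ and $U_2$ are uniform and independent. Since $X\mapsto(U_1,U_2)$ is a bijection, this means that $X$ is uniform. So any maximizer $p^*$ for $W$ tends to the uniform pmf as $W\to W^0$.

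### 1) Converse

Let $M_1,M_2,M_3$ be the independent messages, and let $p$ be any reference close to uniform. We may take the three outputs independent given $X$. Obtain $N$ from Lemma 1, applied to $(U_1,Y_1)$ and $(U_2,Y_2)$.

Put $t=(1+t_0)/2$. For $j=1,2$, apply Lemma 2 with

$$(U,V,Y,P,Q)=(U_j,U_{3-j},Y_j,W_j^0,M_j).$$

Denote its observation $Z$ by $Z_j$, and take $Z'=Z_{3-j}$. Write $\Gamma_j,E_j,\Xi_j$ for the resulting quantities. Put $J=I(\mathbf Z_1,M_1;\mathbf Z_2,M_2|\mathbf N)$.

Independence of the messages gives

$$H(\mathbf N,\mathbf Z_1|M_1)+H(\mathbf N,\mathbf Z_2|M_2)=H(\mathbf N)+J+H(\mathbf N,\mathbf Z_1,\mathbf Z_2|M_1,M_2).$$

Combining this with (5) and the definition of $\Gamma_j$ gives

$$\sum_{j=1}^2I(M_j;\mathbf Y_j)+I(\mathbf X;\mathbf N,\mathbf Z_1,\mathbf Z_2|M_1,M_2)=\Lambda(X)-\sum_{j=1}^2\Lambda(U_j|Y_j)-\Sigma,\tag{11}$$

where $\Sigma=\Gamma_1+\Gamma_2+J+D(Y_1)+D(Y_2)-D(N)$. By Lemma 2(a) and (b), and then (c),

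$$\Sigma\ge J+\sum_{j=1}^2\big[cE_j+D(Z_j|N)-\kappa\Xi_j\big]\ge c\,(J+E_1+E_2+\Xi_1+\Xi_2).\tag{12}$$

The second inequality in Lemma 2(a), with $H(\mathbf Y_2)\le\Lambda(Y_2)$, gives

$$I(M_2;\mathbf Y_2)+I(\mathbf X;\mathbf Z_2|M_2)\le\Lambda(U_2)-\Lambda(U_2|Y_2)+\kappa\Xi_2 .\tag{13}$$

We turn to Rx $3$. If $\pi$ fixes $x_2$, then (B2) and (F2) give $I_\pi(X;Y_3)\le I_\pi(X;Z_1)$. Both sides are Lipschitz in $\pi$, since the channels are bounded below. So for every $\pi$ the same inequality holds up to $Le_2(\pi)$, where $e_2(\pi)=1-\max_{x_2}\pi(x_2)$. Apply this to the posteriors given $Z_2$. Concavity of $e_2$ gives

$$I_\pi(X;Y_3,Z_2)\le I_\pi(X;Z_1,Z_2)+Le_2(\pi).$$

Use (2) with side variable $(M_1,M_2)$. In the error term, reduce the conditioning to $M_2$ and the past of $Z_2$. By (F2), $e_2\le L\,I_\pi(X;Z_2)$, so by the chain rule the error term is at most $L\,I(\mathbf X;\mathbf Z_2|M_2)$. Thus there is $\beta_0\ge 1$, depending only on $W^0$, such that

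$$\begin{aligned}I(M_3;\mathbf Y_3)&\le I(\mathbf X;\mathbf Y_3,\mathbf Z_2|M_1,M_2)\\&\le I(\mathbf X;\mathbf Z_1,\mathbf Z_2|M_1,M_2)+(\beta_0-1)\,I(\mathbf X;\mathbf Z_2|M_2).\end{aligned}\tag{14}$$

Add (11), (14) and $\beta-1$ times (13). For small $\epsilon$, (12) absorbs the term $(\beta-1)\kappa\Xi_2$. We obtain

$$I(M_1;\mathbf Y_1)+\beta I(M_2;\mathbf Y_2)+I(M_3;\mathbf Y_3)\le\sum_{i=1}^n\phi(\pi^{(i)})-c(J+E_1+E_2).\tag{15}$$

Here $\pi^{(i)}$ is the law of the $i$th input letter, and

$$\phi(\pi)=\Lambda_\pi(X)-\Lambda_\pi(U_1|Y_1)+(\beta-1)\Lambda_\pi(U_2)-\beta\Lambda_\pi(U_2|Y_2).$$

The function $\phi$ is linear and tangent to $\Phi$ at $p$. When $p$ is the interior maximizer $p^*$, it therefore equals the constant $\Phi(p^*)$ on the simplex. Fano's inequality gives $R_1+\beta R_2+R_3\le\Phi(p^*)$.

### 2) Achievability

We use the binning argument of [15] with nested syndromes. Let $\mathbf X$ be iid $p^*$ and $A_j=H(U_j|Y_j)$. For small $\gamma>0$, put

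$$\rho_1=A_1-A_3,\qquad\rho_2=A_2+\gamma,\qquad\rho_3=A_3+\gamma,$$

$$R_1=H(U_1|U_2)-A_1-r-\gamma,\qquad R_2=H(U_2)-A_2-2\gamma,\qquad R_3=r .$$

By (B3) and continuity, $\rho_3<\rho_2$ and $\rho_1>H(X_1|S,Y_1)$. The rates are positive, since (B2) implies $C_3<C_1$.

Let $\sigma_2,\sigma_3$ be syndromes of $\mathbf X_2,\mathbf X_3$ of rates $\rho_2,\rho_3$, formed from one random matrix as in Appendix B. Let $\sigma_1$ be a uniform random bin index of $\mathbf U_1$ of rate $\rho_1$. Let $M_j$ be a uniform random bin index of $\mathbf U_j$ of rate $R_j$. The matrix and the four binning maps are independent.

Given $\sigma$, Rxs $2$ and $3$ recover $\mathbf U_j$ because $\rho_j>A_j$. Rx $1$ knows $\sigma_1$ and a syndrome of $\mathbf S$ of rate $\rho_3$. It recovers $\mathbf U_1$ because $\rho_1+\rho_3>A_1$ and $\rho_1>H(X_1|S,Y_1)$. So each Rx recovers its $M_j$.

We next show that $(\sigma,M)$ is nearly uniform. Put $\tau_j=\rho_j+R_j$ and $\tau=\tau_1+\tau_2+\tau_3$. Draw two independent typical input words. They receive the same indices with probability $\exp(-n\tau)$, except in the cases below. Each pair is assigned to the first row that applies. Its collision probability is then larger by the exponent in the second column.

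| The two words agree on | Excess exponent | Exponent of the probability of agreement |
|---|---|---|
| $X$ | $\tau$ | $H(X)$ |
| $(X_2,X_3)$ | $\tau_2+\tau_3$ | $H(X_2,X_3)$ |
| $X_j$, for $j=2$ or $3$ | $\tau_j$ | $H(X_j)$ |
| $U_1$ | $\tau_1+\rho_3$ | $H(U_1)$ |
| $X_3-aX_2$, for some $a\ne0$ | $\rho_3$ | $H(X_3-aX_2)$ |

In each row the second column is strictly smaller than the third. Indeed,

$$\tau=H(X)-\gamma,\qquad\tau_2=H(X_2)-\gamma,\qquad\tau_1+\rho_3=H(U_1|U_2)-r .$$

Moreover, $\rho_3<\tau_3\le\log q-\eta+\gamma+\kappa$, while $H(X_3|X_2)$ and $H(X_3-aX_2)$ are at least $\log q-\kappa$.

The mean collision probability is thus $1+o(1)$ times that of uniform indices. By the Cauchy–Schwarz inequality, $(\sigma,M)$ is within $o(1)$ of uniform in mean total variation.

Now choose $(\sigma,M)$ uniformly, and let the transmitter draw $\mathbf X$ from its conditional law given these indices. The mean error probability still vanishes. Fix good maps and a good value of $\sigma$. This gives $R_1+\beta R_2=\Phi(p^*)-r-(1+2\beta)\gamma$ and proves Theorem 3. ∎

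### 3) Proof of Proposition 1

Use (15) with $\beta=\beta_0$ and the uniform reference. Then $\phi\le C_1+\beta C_2+\kappa$, so $J$, $E_1$ and $E_2$ are $o(n)$. By Lemma 2(d),

$$I(\mathbf U_1;\mathbf U_2)\le I(\mathbf X;\mathbf N)+J+o(n)=o(n).$$

Hence $H(\mathbf S)=H(\mathbf X_3|\mathbf X_2)+o(n)$.

For $j=2,3$, let $\mathbf Y^0_j$ be the output of $W_j^0$ on input $\mathbf X_j$. By (2), replacing $\mathbf Y_j$ with $\mathbf Y_j^0$ changes $I(M_j;\mathbf Y_j)$ by $o(n)$. So

$$nC_j-o(n)\le I(\mathbf X_j;\mathbf Y^0_j)-I(\mathbf X_j;\mathbf Y^0_j|M_j).$$

It follows that $H(\mathbf X_j)\ge nC_j-o(n)$ and $I(\mathbf X_j;\mathbf Y_j^0|M_j)=o(n)$.

By the chain rule and (F2), the letters of $\mathbf X_j$ can then be guessed from $(M_j,\mathbf Y_j^0)$ with $o(n)$ expected errors. Fano's inequality gives $H(\mathbf X_j|M_j,\mathbf Y_j^0)=o(n)$, and so $H(\mathbf X_j|M_j)=o(n)$. The claims follow, since $M_2$ and $M_3$ are independent and $H(M_j)=nC_j+o(n)$. ∎

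## References

[1] J. Körner and K. Marton, "How to encode the modulo-two sum of binary sources," *IEEE Trans. Inf. Theory*, 1979.

[2] A. Padakandla and S. S. Pradhan, "Coset codes for communicating over non-additive channels," arXiv:1502.04367.

[3] A. Padakandla, A. G. Sahebi and S. S. Pradhan, "An achievable rate region for the 3-user interference channel based on coset codes," arXiv:1403.4583.

[4] A. Padakandla and S. S. Pradhan, "Achievable rate region for three user discrete broadcast channel based on coset codes," *IEEE Trans. Inf. Theory*, 2018.

[5] X. Qu, L. Fan, J. Chen, J. Wang and Z. Dong, "Local stability of treating interference as noise: An explicit sum-capacity guarantee," arXiv:2611.35489.

[6] M. H. M. Costa and A. El Gamal, "The capacity region of the discrete memoryless interference channel with strong interference," *IEEE Trans. Inf. Theory*, 1987.

[7] V. S. Annapureddy and V. V. Veeravalli, "Gaussian interference networks: Sum capacity in the low-interference regime and new outer bounds on the capacity region," *IEEE Trans. Inf. Theory*, 2009.

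[8] A. Gohari and C. Nair, "Outer bounds for multiuser settings: The auxiliary receiver approach," *IEEE Trans. Inf. Theory*, 2022.

[9] A. D. Wyner, "The common information of two dependent random variables," *IEEE Trans. Inf. Theory*, 1975.

[10] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed., Cambridge University Press, 2011.

[11] S. Shamai and S. Verdú, "The empirical distribution of good codes," *IEEE Trans. Inf. Theory*, 1997.

[12] A. D. Wyner and J. Ziv, "A theorem on the entropy of certain binary sequences and applications: Part I," *IEEE Trans. Inf. Theory*, 1973.

[13] S. H. Lim, C. Feng, A. Pastore, B. Nazer and M. Gastpar, "Compute–forward for DMCs: Simultaneous decoding of multiple combinations," *IEEE Trans. Inf. Theory*, 2020.

[14] T. Tao, "Sumset and inverse sumset theory for Shannon entropy," *Combin. Probab. Comput.*, 2010.

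[15] M. H. Yassaee, M. R. Aref and A. Gohari, "Achievability proof via output statistics of random binning," *IEEE Trans. Inf. Theory*, 2014.
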